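\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\real}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{defe}[theorem]{Definition}
\allowdisplaybreaks[1]
\begin{document}
\title[Characterizing Balanced Objective Functions]{Characterizing Balanced Objective Functions for Hierarchical Clustering and Phylogenetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An objective function for hierarchical clustering is admissible if its minimizers are the generating trees whenever the input has any. Cohen-Addad et al.~[J.~ACM 2019] and Ando and Tsukuba~[arXiv 2026] studied admissibility for objective functions built from the total and from the maximum intercluster similarity. Both papers take the form of the objective function as given, and both ask about other forms.
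\par
In this paper, we derive the form from conditions on the output. We consider arbitrary methods, defined on all finite sets, such that admissibility holds and is stable under small perturbations, a tree returned for two inputs is returned for their positive combinations, duplicating a point does not change the hierarchy, and the output is unique on a dense set of inputs. We prove that every such method minimizes a member of an explicit one-parameter family of \emph{balanced} objective functions, and that every member occurs. For unrooted trees, the corresponding conditions together with continuity are satisfied by exactly one method. It is balanced minimum evolution, the criterion underlying the neighbor-joining algorithm.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
The input of hierarchical clustering is a finite set $X$ together with a \emph{similarity matrix} $M$, which assigns a nonnegative number $M(x,y)=M(y,x)$ to each pair of distinct points. The output is a \emph{cluster tree} on $X$, that is, a rooted binary tree with leaf set $X$. For a cluster tree $T$, we write $V^\circ$ for its set of internal nodes, $v_+$ and $v_-$ for the children of $v\in V^\circ$, and $L(T_v)$ for the set of leaves below a node $v$. The sets $L(T_v)$ are the \emph{clusters} of $T$.
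\par
Dasgupta~\cite{Dasgupta16} proposed to choose the tree by minimizing an objective function, and Cohen-Addad et al.~\cite{CKMM} asked which objective functions are suitable. They call $T$ a \emph{generating tree} of $M$ if the internal nodes can be given weights, nondecreasing away from the root, so that $M(x,y)$ is the weight of the lowest common ancestor of $x$ and $y$. An objective function is \emph{admissible} if its minimizers are exactly the generating trees for every $M$ that has one. They characterized admissibility for the \emph{sum-type} objective functions
\begin{align}\label{eq:sum}
\Gamma(T)=\sum_{v\in V^\circ}H_T(v_+,v_-)\cdot g(|L(T_{v_+})|,|L(T_{v_-})|),
\end{align}
where $H_T$ is the total similarity between two clusters and $g$ is a symmetric scaling function. Ando and Tsukuba~\cite{AT} examined polynomial scaling functions of low degree, and introduced the \emph{max-type} objective functions, in which the total is replaced by the maximum.
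\par
These results start from a prescribed formula, and both papers raise the question of other formulas and other notions of intercluster similarity (\cite[Remark~3.3]{CKMM} and \cite[Section~1]{AT}). Admissibility alone does not tell us which to use. Moreover, the two known classes share a weakness: recording the same point several times can change the optimal hierarchy of the other points. We show this in Proposition~\ref{prop:old} for all admissible sum-type objective functions, and for all admissible max-type objective functions with $g>0$.
\par
In this paper, we do not assume that there is an objective function at all. We consider a \emph{method}, which assigns a nonempty set of cluster trees to every similarity matrix on every finite set, and we impose four conditions. The method is admissible, in a way that survives small perturbations. If two sources of data lead to the same tree, then so does any positive combination of them. Replacing a point by two sufficiently similar copies only splits its leaf. Finally, the output is unique on a dense set of inputs.
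\par
These conditions force a particular notion of intercluster similarity. With $d_T$ denoting the number of edges between two nodes, the \emph{balanced similarity} of two disjoint clusters is
\begin{align*}
\beta_T(v,w)=\sum_{x\in L(T_v),\,y\in L(T_w)}2^{-d_T(v,x)-d_T(w,y)}M(x,y).
\end{align*}
For a tree $T$ with root $r$ and a real number $\omega$, we define the \emph{balanced objective function}
\begin{align}\label{eq:balanced}
\Gamma_\omega(T)=-\omega\,\beta_T(r_+,r_-)-\sum_{v\in V^\circ\setminus\{r\}}\beta_T(v_+,v_-).
\end{align}
Our main result, Theorem~\ref{thm:main}, states that a method satisfying the four conditions returns only minimizers of $\Gamma_\omega$, for one fixed $\omega\leq2$, and that every $\omega\leq2$ occurs. The number $\omega$ determines the method up to the treatment of ties. It equals $1$ if adding an isolated point also leaves the hierarchy unchanged.
\par
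We then turn to unrooted trees, where tree metrics take the place of matrices with generating trees. \emph{Balanced minimum evolution} selects the trees that minimize Pauplin's estimate of the tree length~\cite{Pauplin}. It recovers tree metrics~\cite{DG}, and the neighbor-joining algorithm is a greedy heuristic for it~\cite{GS}. We prove that it is the only method that satisfies the unrooted versions of the four conditions and has closed decision regions (Theorem~\ref{thm:bme}).
\par
The balanced weights are not new. They come from the work just cited, and $\Gamma_1$, written for dissimilarities, belongs to a class studied by Roch~\cite{Roch}. That balanced minimum evolution has convex decision regions is also known~\cite{EHPY}. Our contribution is the converse direction. The closest earlier result that we know is due to Bryant~\cite{Bryant}, who showed that neighbor joining uses the only linear, permutation equivariant and consistent criterion for selecting a pair to merge. That theorem assumes linearity and concerns one step of an algorithm. Other axiom systems for hierarchical clustering lead to single linkage~\cite{CM}, to linkage-based algorithms~\cite{AB}, or to a large class of methods~\cite{KDGT}.
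\par
Our second condition is a weak form of the consistency axiom of voting theory, and the use of separating hyperplanes to exploit it follows Young~\cite{Young} and Young and Levenglick~\cite{YL}. Our third condition is a hierarchical version of the point proportion admissibility of Fisher and Van Ness~\cite{FVN}. Consistency was combined with a cloning axiom by Brandl et al.~\cite{BBS} to characterize a randomized voting rule. The main step here is different. We replace one point by three, and find the similarity among them at which the method switches from one resolution of the triple to another. This threshold turns out to be an objective function for the original problem.
\par
Section~\ref{sec:rooted} contains the characterization for cluster trees. Section~\ref{sec:cons} treats unrooted trees and returns to the sum-type and max-type classes, and Section~\ref{sec:concl} lists open questions. Two technical lemmas are proved in the appendices.

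%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization of Balanced Objective Functions}\label{sec:rooted}
We first state the characterization and verify that the balanced objective functions satisfy the four conditions. For the converse, we describe a method by polyhedral cones, construct a linear objective function from the cones, and determine its coefficients.

\subsection{The Four Conditions}\label{sec:conditions}
Ground sets are finite and, unless stated otherwise, have at least two points. Let $\VV_X$ be the space of real functions on the unordered pairs of distinct points of $X$, with the standard inner product. The similarity matrices are its nonnegative members. For $K\subseteq X$, let $\one_K$ be the indicator of the pairs contained in $K$, and put $e_{xy}=\one_{\{x,y\}}$. We write $(A,B)$ for the tree whose root has subtrees $A$ and $B$, and $\beta(A,B)$ for their balanced similarity. A \emph{cherry} is a cluster with two points.
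\par
A similarity matrix has a generating tree if and only if it has the form
\begin{align}\label{eq:ground}
M=\lambda_0\one_X+\sum_{K\in\KK}\lambda_K\one_K\qquad(\lambda_0\geq0,\ \lambda_K>0)
\end{align}
for a laminar family $\KK$ of nonempty proper subsets of $X$. The $\lambda_K$ are the positive increments of the node weights. The generating trees of~\eqref{eq:ground} are exactly the trees in which every $K\in\KK$ is a cluster, because $M(x,y)>M(x,z)$ whenever $x,y\in K$ and $z\notin K$. In particular, if $U_T$ is the sum of $\one_K$ over all clusters $K$ of $T$, then $T$ is the only generating tree of $U_T$.
\par
To \emph{duplicate} $x\in X$, choose distinct $a,b\notin X\setminus\{x\}$ and put $X^+=(X\setminus\{x\})\cup\{a,b\}$. The tree $T^+$ is obtained from $T$ by replacing the leaf $x$ with $(a,b)$. For $M\in\VV_X$, we define $M^+\in\VV_{X^+}$ by $M^+(a,y)=M^+(b,y)=M(x,y)$ and $M^+(a,b)=0$, the other entries being unchanged.
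\par
A \emph{method} $F$ assigns to each similarity matrix $M$ on each ground set $X$ a nonempty set $F(M)$ of cluster trees on $X$. We consider the following conditions.
\begin{itemize}
\item[(A)] \emph{Admissibility.} If $M$ has a generating tree, then $F(M)$ is the set of its generating trees, and $F(M')\subseteq F(M)$ for every similarity matrix $M'$ sufficiently close to $M$.
\item[(C)] \emph{Convexity.} If $T\in F(M)\cap F(M')$, then $T\in F(\lambda M+\lambda'M')$ for all $\lambda,\lambda'>0$.
\item[(D)] \emph{Duplication invariance.} For every $M$ and every duplication of a point, $F(M^++\lambda e_{ab})=\{T^+\mid T\in F(M)\}$ for all sufficiently large $\lambda$.
\item[(U)] \emph{Generic uniqueness.} For every $X$, the matrices with $|F(M)|=1$ are dense among the similarity matrices on $X$.
\end{itemize}
If $F$ returns the minimizers of an objective function that is continuous in $M$, then the second half of (A) is automatic, and (A) is admissibility in the sense of~\cite{CKMM}.
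\par
We can write $\Gamma_\omega(T)=-\ip{\mu^\omega_T}{M}$, where
\begin{align*}
\mu^\omega_T(x,y)=\begin{cases}
\omega\,2^{2-d_T(x,y)}&\text{if the root separates $x$ and $y$},\\
2^{2-d_T(x,y)}&\text{otherwise}.
\end{cases}
\end{align*}
Putting $\rho_T(M)=\beta_T(r_+,r_-)$, we have
\begin{align}\label{eq:decomp}
\Gamma_\omega(T)=\Gamma_2(T)+(2-\omega)\rho_T(M).
\end{align}
Two cluster trees are \emph{rerootings} of each other if suppressing their roots gives the same unrooted tree. The vector $\mu^2_T$ does not change under rerooting, so the case $\omega=2$ needs a rule for placing the root. For $\omega<2$, let $F_\omega(M)$ be the set of minimizers of $\Gamma_\omega$. Let $F_2(M)$ be the set of those minimizers $T$ of $\Gamma_2$ that satisfy $\rho_T(M)\leq\rho_{T'}(M)$ for all rerootings $T'$ of $T$.

\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}[{\rm(i)}]
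\item For every real $\omega\leq2$, the method $F_\omega$ satisfies {\rm(A)}, {\rm(C)}, {\rm(D)} and {\rm(U)}.
\item If a method $F$ satisfies {\rm(A)}, {\rm(C)}, {\rm(D)} and {\rm(U)}, then there is exactly one $\omega\leq2$ such that $F(M)\subseteq F_\omega(M)$ for every $X$ and every similarity matrix $M$ on $X$. For each $X$, equality holds outside finitely many hyperplanes. It holds everywhere if the sets $\{M\mid T\in F(M)\}$ are closed.
\end{enumerate}
\end{theorem}

Part (i) rests on the interpretation of the balanced weights by cyclic orders, which is due to Semple and Steel~\cite{SS04}. Order the two children of every internal node of $T$ independently and uniformly at random. Read the leaves from left to right, and close the sequence into a cycle. We call the result the \emph{random tour} of $T$.

\begin{lemma}\label{lem:tour}
The number $\mu^2_T(x,y)$ is the expected number of steps of the random tour that join $x$ and $y$. For a nonempty proper subset $K$ of $X$ and $\omega\leq2$, we have $\ip{\mu^\omega_T}{\one_K}\leq|K|-1$. For $\omega=2$, equality holds if and only if $K$ or $X\setminus K$ is a cluster of $T$. For $\omega<2$, equality holds if and only if $K$ is a cluster of $T$.
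\end{lemma}
\begin{proof}
A leaf $x$ is the first leaf below $v$ with probability $2^{-d_T(v,x)}$, and it is the last with the same probability. Each internal node accounts for one step between its two children, and the root also accounts for the closing step. This proves the first assertion.
\par
It follows that $\ip{\mu^2_T}{\one_K}$ is $|K|$ minus the expected number of maximal arcs that $K$ forms in the tour. If $K$ or its complement is a cluster, there is always one arc. Conversely, suppose that there is always one arc. Take a lowest node $v$ whose cluster meets both $K$ and $X\setminus K$. Its children have clusters $A\subseteq K$ and $B\subseteq X\setminus K$. Suppose that $A\neq K$ and $B\neq X\setminus K$, and consider a tour that reads $A$, then $B$, then the rest. The rest begins outside $K$ and meets $K$. Exchanging the children of $v$ therefore produces at least two arcs, a contradiction.
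\par
Finally, $\rho_T(\one_K)\geq0$, with equality if and only if $K$ lies on one side of the root. If $K$ lies on one side and $X\setminus K$ is a cluster, then $K$ is that whole side. The case $\omega<2$ now follows from~\eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)}]
For each $T$, the condition $T\in F_\omega(M)$ is a finite system of weak homogeneous linear inequalities in $M$. This gives (C) and the second half of (A).
\par
Let $M$ be as in~\eqref{eq:ground}. Since $\ip{\mu^\omega_T}{\one_X}=|X|-2+\omega$ for every $T$, Lemma~\ref{lem:tour} gives the first half of (A) for $\omega<2$. It also shows that the minimizers of $\Gamma_2$ are the trees in which each $K\in\KK$ or its complement is a cluster. For such a tree, $\rho_T(M)\geq\lambda_0$, with equality if and only if every $K\in\KK$ is a cluster. If $\KK\neq\emptyset$, equality is attained by moving the root to the edge that cuts off a maximal member of $\KK$. Hence (A) holds for $\omega=2$ as well.
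\par
By Lemma~\ref{lem:tour}, $\mu^\omega_T$ determines $T$ if $\omega<2$, and determines $T$ up to rerooting if $\omega=2$. Distinct rerootings have distinct functionals $\rho_T$. Thus $|F_\omega(M)|=1$ outside finitely many hyperplanes, and (U) holds.
\par
The value of $\Gamma_\omega(T^+)$ at $M^++\lambda e_{ab}$ is the value of $\Gamma_\omega(T)$ at $M$ minus $\lambda$, and $\rho_{T^+}(M^++\lambda e_{ab})=\rho_T(M)$. Let $\lambda$ be large. If $\omega<2$, Lemma~\ref{lem:tour} shows that all minimizers have the cherry $\{a,b\}$, and (D) follows. If $\omega=2$, it shows that the minimizers are the rerootings of the trees $T^+$, where $T$ minimizes $\Gamma_2$ at $M$. The two rerootings that separate $a$ from $b$ are excluded, since their value of $\rho$ tends to infinity with $\lambda$. The others correspond to the rerootings of $T$, and (D) follows again.
\end{proof}

\subsection{Cones and Interchanges}\label{sec:cones}
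The operation opposite to duplication is \emph{contraction}. For $M\in\VV_{X^+}$, define $M/ab\in\VV_X$ by
\begin{align*}
(M/ab)(x,y)=\tfrac12\bigl(M(a,y)+M(b,y)\bigr),
\end{align*}
the other entries being unchanged. Contracting two disjoint subtrees to single points, one cherry at a time, leaves their balanced similarity as the entry between these points.

\begin{defe}
A \emph{cone system} assigns a polyhedral cone $R_T\subseteq\VV_X$ to each cluster tree $T$ on each ground set $X$, so that the following conditions hold, where $F^*(M)=\{T\mid M\in R_T\}$.
\begin{enumerate}[{\rm(R1)}]
\item The cones cover $\VV_X$, contain $\pm\one_X$, and have nonempty, pairwise disjoint interiors.
\item $F^*$ commutes with every relabeling of the points.
\item For $M$ as in~\eqref{eq:ground}, $F^*(M)$ consists of the trees in which every $K\in\KK$ is a cluster.
\item If $T^+\in F^*(M)$, then $T\in F^*(M/ab)$.
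\end{enumerate}
\end{defe}

\begin{lemma}\label{lem:cones}
If $F$ satisfies {\rm(A)}, {\rm(C)}, {\rm(D)} and {\rm(U)}, then there is a cone system in which the nonnegative part of $R_T$ is the closure of $C_T=\{M\mid T\in F(M)\}$.
\end{lemma}
\begin{proof}
Two matrices that differ only in the name of $x$ have the same duplicates. By (D), $F$ commutes with renaming one point, and hence with every relabeling.
\par
Suppose that $T^+\in F(M)$, and let $\sigma$ exchange $a$ and $b$. Then $T^+\in F(\sigma M)$, and $T^+\in F(e_{ab})$ by (A). By (C), $T^+$ is returned for $\frac12(M+\sigma M)+\lambda e_{ab}$ for every $\lambda>0$. Hence $T\in F(M/ab)$ by (D).
\par
The sets $C_T$ are convex cones. By (A), $U_T$ is an interior point of $C_T$, and by (U), the interiors are pairwise disjoint. For $T\neq S$, choose a nonzero linear functional $h_{TS}=-h_{ST}$ that is nonnegative on $C_T$ and nonpositive on $C_S$. Put
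\begin{align*}
R_T=\{M\in\VV_X\mid h_{TS}(M)\geq0\text{ for all }S\neq T\}.
\end{align*}
Clearly $C_T\subseteq R_T$. If $M\in R_T$ is nonnegative and $\varepsilon>0$, then all $h_{TS}$ are positive at $M+\varepsilon U_T$. This point lies in no other $C_S$, so it lies in $C_T$. Thus the nonnegative part of $R_T$ is the closure of $C_T$.
\par
Since $\one_X$ lies in every $C_T$, all $h_{TS}$ vanish on it, and (R1) follows. Conditions (R2) and (R4) follow from the first two paragraphs by taking closures and adding multiples of $\one_X$. The two halves of (A) give (R3).
\end{proof}

Part (ii) of Theorem~\ref{thm:main} will follow from the next proposition. Note that the definition of $F_\omega(M)$ makes sense for all $M\in\VV_X$.

\begin{proposition}\label{prop:cones}
For every cone system, there is an $\omega\leq2$ such that $F^*=F_\omega$.
\end{proposition}

We fix a cone system for the rest of this section. By (R1), $F^*(M)=\{T\}$ if and only if $M\in\inte R_T$. Any two trees $T\neq S$ have a \emph{separating functional}, which is positive on $\inte R_T$ and negative on $\inte R_S$.
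\par
Since the cones are polyhedral, $F^*(M+\lambda N)$ is the same for all large $\lambda$. We denote this nonempty set by $F^*_N(M)$. It is contained in $F^*(N)$. For $T\in F^*(N)$, the set of $M$ with $T\in F^*_N(M)$ is $R_T+\real N$, which is a closed convex cone.
\par
We first compare trees that differ by one interchange. Let $T$ be a tree on $X$ with a marked leaf $x$, where $X=\{x\}$ is allowed. Replace $x$ by $((a,b),c)$ to obtain $T^c$, by $((b,c),a)$ to obtain $T^a$, and by $((a,c),b)$ to obtain $T^b$. For $\gamma\in\real^{X\setminus\{x\}}$ and $\{i,j,k\}=\{a,b,c\}$, put
\begin{align*}
s_i(M)=M(j,k)+\sum_{y\in X\setminus\{x\}}\gamma(y)M(i,y).
\end{align*}

\begin{lemma}\label{lem:nni}
The following statements hold.
\begin{enumerate}[{\rm(i)}]
\item There is exactly one vector $\gamma=\gamma_T$ such that $T^i\in F^*(M)$ always implies $s_i(M)=\max_js_j(M)$.
\item Substitute fixed subtrees $A,B,C$ for the leaves $a,b,c$ of the three trees $T^i$. Let $\pi$ be the contraction that undoes the substitution, and let $N$ be the sum of $\one_K$ over the common clusters of the three new trees. Then $F^*_N(M)$ consists of the new trees whose index $i$ maximizes $s_i(\pi M)$.
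\item If a leaf $y\neq x$ is duplicated, then $\gamma_{T^+}$ equals $\gamma_T(y)/2$ at both copies and agrees with $\gamma_T$ elsewhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ separate $T^c$ from $T^a$, and let $\sigma$ exchange $a$ and $c$. By (R2), $h'=h-h\circ\sigma$ also separates them. As $h'\circ\sigma=-h'$, we can write
\begin{align*}
h'(M)=\alpha\bigl(M(a,b)-M(b,c)\bigr)+\sum_{y}\gamma(y)\bigl(M(c,y)-M(a,y)\bigr).
\end{align*}
Here $\alpha=h'(U_{T^c})>0$, so we may take $\alpha=1$. Then $s_c\geq s_a$ on $R_{T^c}$, and permuting $a,b,c$ proves the existence part of (i).
\par
Next, let $\gamma$ be any vector with the property in (i). By (R3), $F^*(N)$ consists of the three new trees. The three numbers $s_i(\pi N)$ are equal, so (R4) shows that only maximizing indices occur in $F^*_N(M)$. Conversely, suppose that $c$ is a maximizing index. It becomes the only one when $\varepsilon>0$ is added to the entries between $A$ and $B$. Letting $\varepsilon\to0$ proves (ii).
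\par
Whatever the entries $M(i,y)$ are, we can choose the three entries within $\{a,b,c\}$ to make all $s_i$ equal. By (ii), they are then also equal for any other vector $\gamma'$ with the property in (i). Hence $\gamma'=\gamma$. Finally, the vector described in (iii) has the property in (i) for $T^+$ by (R4), so (iii) follows from uniqueness.
\end{proof}

The vector $\gamma_T$ measures how the points outside a cluster influence the choice inside it. The next lemma, proved in Appendix~\ref{app:five}, says that some influence is unavoidable.

\begin{lemma}\label{lem:five}
There is a marked tree $T$ on two or three points with $\gamma_T\neq0$.
\end{lemma}

\subsection{Construction of a Linear Objective Function}\label{sec:construct}
A \emph{score system} on $X$ is a family $q=(q_T)$ of vectors in $\VV_X$, indexed by the cluster trees on $X$, such that
\begin{align*}
\ip{q_T}{M}\geq\ip{q_S}{M}\qquad\text{for all $T$, $S$ and all }M\in R_T.
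\end{align*}
It is \emph{trivial} if all $q_T$ are equal. A general subdivision of space into convex cones need not have a nontrivial score system. We use duplication to construct one.
\par
Fix $X$ and $x\in X$. We identify $u\in\real^{X\setminus\{x\}}$ with the member of $\VV_X$ that equals $u(y)$ on $\{x,y\}$ and vanishes on the pairs that avoid $x$. The similarities of $x$ alone can force a whole tree.

\begin{lemma}\label{lem:cat}
There are a tree $S_0$ on $X$ and a vector $u_0\in\real^{X\setminus\{x\}}$ with $u_0\in\inte R_{S_0}$.
\end{lemma}
\begin{proof}
We use induction on $|X|$, the case $|X|=2$ being clear. Take $y\neq x$, and let $S'$ and $u'$ work for $X\setminus\{y\}$. Put $u_0=2u'+\lambda e_{xy}$ with $\lambda$ large. By (R3), every tree in $F^*(u_0)$ has the cherry $\{x,y\}$. By (R4), contracting this cherry gives $S'$. Thus $F^*(u_0)$ has only one member.
\end{proof}

Now replace $x$ by three points $a,b,c$. For $M\in\VV_X$, $u\in\real^{X\setminus\{x\}}$ and $t\in\real$, let $Z=Z(M,u,t)$ agree with $M$ on the pairs within $X\setminus\{x\}$, and put
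\begin{align*}
Z(a,y)=Z(b,y)&=M(x,y)-u(y),&Z(a,b)&=0,\\
Z(c,y)&=M(x,y)+3u(y),&Z(a,c)=Z(b,c)&=t.
\end{align*}
The map $Z$ is linear. Up to a multiple of $\one_{\{a,b,c\}}$, every matrix that is symmetric in $a$ and $b$ has this form. Contracting $((b,c),a)$ turns $Z$ into $M$, while contracting $((a,b),c)$ turns $Z$ into $M+u$. Put
\begin{align*}
G=G(M,u,t)=F^*_{\one_{\{a,b,c\}}}(Z(M,u,t)).
\end{align*}
Every member of $G$ has the form $T^i$, and $T^a\in G$ if and only if $T^b\in G$. By (R4) and Lemma~\ref{lem:nni}(i),
\begin{align}
T^a\in G&\ \Longrightarrow\ M\in R_T\ \text{ and }\ t\geq4\ip{\gamma_T}{u},\label{eq:Ga}\\
T^c\in G&\ \Longrightarrow\ M+u\in R_T\ \text{ and }\ t\leq4\ip{\gamma_T}{u}.\label{eq:Gc}
\end{align}
In effect, the method is offered a choice between clustering $M$ and clustering $M+u$, with a reward $t$ for the former. For trees $T$ and $S$ on $X$, define the open convex set
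\begin{align*}
E_{T,S}=\{(M,u)\mid M\in\inte R_T,\ M+u\in\inte R_S\}.
\end{align*}

\begin{lemma}\label{lem:threshold}
If $E_{T,S}\neq\emptyset$, then there is a linear function $\ell_{T,S}$ such that, for $(M,u)\in E_{T,S}$,
\begin{align*}
G(M,u,t)=\begin{cases}
\{S^c\}&\text{if }t<\ell_{T,S}(M,u),\\
\{S^c,T^a,T^b\}&\text{if }t=\ell_{T,S}(M,u),\\
\{T^a,T^b\}&\text{if }t>\ell_{T,S}(M,u).
\end{cases}
\end{align*}
Moreover, $\ell_{T,T}(M,u)=4\ip{\gamma_T}{u}$.
\end{lemma}
\begin{proof}
Let $(M,u)\in E_{T,S}$. By~\eqref{eq:Ga} and~\eqref{eq:Gc}, we have $G\subseteq\{S^c,T^a,T^b\}$, with $T^a\in G$ for large positive $t$ and $S^c\in G$ for large negative $t$. Let $h$ separate $T^a$ from $S^c$. It vanishes on $\one_{\{a,b,c\}}$. It is negative on $U_{S^c}$, which is symmetric in $a$ and $b$, so $h\circ Z\neq0$.
\par
The function $h\circ Z$ is nonnegative for large positive $t$ and nonpositive for large negative $t$. If its coefficient of $t$ were zero, it would vanish on the open set $E_{T,S}\times\real$. Hence this coefficient is positive, and $h\circ Z$ is a positive multiple of $t-\ell_{T,S}(M,u)$ for a linear function $\ell_{T,S}$. This gives the first and third cases, and the second follows by closedness. The last assertion follows from~\eqref{eq:Ga} and~\eqref{eq:Gc}.
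\end{proof}

For every $M$, we have $M+\lambda u_0\in\inte R_{S_0}$ when $\lambda$ is large. Thus $E_{T,S_0}$ is nonempty for every $T$, and all trees can be compared with the single tree $S_0$.

\begin{lemma}\label{lem:score}
There is a score system $p$ on $X$ such that, for every $T$,
\begin{align}\label{eq:p}
\ell_{T,S_0}(M,u)=4\ip{\gamma_{S_0}}{u}-\ip{p_T}{M}.
\end{align}
If $|X|\geq4$, then $p$ is nontrivial.
\end{lemma}
\begin{proof}
On the open convex set $E=\{(M,u)\mid M+u\in\inte R_{S_0}\}$, define
\begin{align*}
\theta(M,u)=\sup\{t\mid S_0^c\in G(M,u,t)\}.
\end{align*}
This is finite by~\eqref{eq:Ga} and~\eqref{eq:Gc}. The triples $(M,u,t)$ with $S_0^c\in G$ form a convex set, so $\theta$ is concave and hence continuous. It agrees with $\ell_{T,S_0}$ on the nonempty open set $E_{T,S_0}$. Therefore
\begin{align}\label{eq:theta}
\theta\leq\ell_{T,S_0}\ \text{ on }E,\qquad\text{with equality if }M\in R_T.
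\end{align}
The matrix $M=0$ lies in every $R_T$, and $(0,u)\in E$ for all $u$ near $u_0$. Hence the linear function $\ell_{T,S_0}(0,\cdot)$ does not depend on $T$. Taking $T=S_0$ identifies it, so we can define $p_T$ by~\eqref{eq:p}, and $p_{S_0}=0$. By~\eqref{eq:theta}, $p$ is a score system.
\par
Suppose that $|X|\geq4$ and that all $p_T$ vanish. Fix $T$ and $M\in\inte R_T$, and put
\begin{align*}
\eta(u)=\inf\{t\mid T^a\in G(M,u,t)\}.
\end{align*}
As before, $\eta$ is finite and convex on $\real^{X\setminus\{x\}}$. It equals $4\ip{\gamma_{S_0}}{u}$ on the nonempty open set where $M+u\in\inte R_{S_0}$, so $\eta(u)\geq4\ip{\gamma_{S_0}}{u}$ for all $u$. It also equals $4\ip{\gamma_T}{u}$ near $u=0$. Consequently $\gamma_T=\gamma_{S_0}$ for every $T$.
\par
By (R2), all entries of this common vector are equal. Take a tree $T$ with a subtree $((y,y'),y'')$ that avoids $x$. Lemma~\ref{lem:nni}(iii) gives $\gamma_T(y)=\gamma_T(y'')/2$, so the common vector is zero. Every marked tree on two or three points can be enlarged to $|X|$ points by duplicating unmarked leaves. Its vector is therefore zero as well, contrary to Lemma~\ref{lem:five}.
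\end{proof}

\subsection{Determination of the Coefficients}\label{sec:coeff}
Let $q$ be any score system. If $M\in R_T\cap R_S$, then $\ip{q_T-q_S}{M}=0$. This has two consequences.
\begin{enumerate}[{\rm(S1)}]
\item The number $\ip{q_T}{\one_K}$ is the same for all trees $T$ that have the cluster $K$.
\item If $S$ arises from $T$ by replacing a subtree $((A,B),C)$ with $(A,(B,C))$, then $q_T-q_S$ is a multiple of the functional $(s_c-s_a)\circ\pi$ of Lemma~\ref{lem:nni}.
\end{enumerate}
The first follows from (R3). For the second, Lemma~\ref{lem:nni}(ii) shows that $q_T-q_S$ vanishes on the matrices with $s_c(\pi M)=s_a(\pi M)\geq s_b(\pi M)$, and these span the kernel of the functional. Note that its coefficients are positive on the pairs between $A$ and $B$, and zero on the pairs between $A$ and $C$.
\par
We call $q$ \emph{symmetric} if $q_{\sigma T}=\sigma q_T$ for all permutations $\sigma$. It is \emph{calibrated} on a three-point set $K$ if, whenever $K$ is a cluster of $T$, the vector $q_T$ equals $1$ on the cherry in $K$ and $\frac12$ on the other two pairs in $K$. It is \emph{normalized} if it is symmetric and calibrated on every three-point set.

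\begin{lemma}\label{lem:normal}
Every set $X$ with $|X|\geq4$ has a normalized score system.
\end{lemma}
\begin{proof}
With $p$ as in Lemma~\ref{lem:score}, put $q_T=\sum_\sigma\sigma^{-1}p_{\sigma T}$. This is a symmetric score system. It is nontrivial: if $p_T\neq p_S$ and $M\in\inte R_T$, then every summand of $\ip{q_T-q_S}{M}$ is nonnegative and one is positive.
\par
By (S1) and symmetry, there is a function $\kappa$ with $\ip{q_T}{\one_K}=\kappa(|K|)$ for every cluster $K$ of $T$. Since $e_{yz}$ lies in the cone of every tree with the cherry $\{y,z\}$, no entry of any $q_T$ exceeds $\kappa(2)$. Subtracting $\kappa(2)\one_X$, we may assume that $\kappa(2)=0$ and that all entries are nonpositive. The entries within a three-point cluster are then $0$, $\kappa(3)/2$ and $\kappa(3)/2$. If $\kappa(3)<0$, the vectors $q_T/|\kappa(3)|+\one_X$ form a normalized system.
\par
Suppose that $\kappa(3)=0$. We show by induction that $\kappa(k)=0$ for all $k\leq|X|$. This implies that all $q_T$ vanish, which is a contradiction. Let $k\geq4$. By the induction hypothesis, $q_T$ vanishes within every cluster of size less than $k$. By (S2), an interchange within such a cluster does not change $q_T$. Any two trees on the same set are connected by interchanges, so $q_T$ is invariant under all permutations of such a cluster.
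\par
Let $T$ contain $((A,b),c)$, where $A$ has $k-2$ leaves, and let $S$ contain $(A,(b,c))$ in its place. For a leaf $y$ of $A$, the invariance gives
\begin{align*}
q_T(y,c)=\frac{\kappa(k)}{k-1},\qquad q_S(y,c)=\frac{\kappa(k)}{2(k-2)}.
\end{align*}
These are equal by (S2). Since $k\neq3$, we obtain $\kappa(k)=0$.
\end{proof}

We next relate ground sets of different sizes. The \emph{contraction} of a score system $q$ on $X^+$ is the family $q'$ on $X$ defined by
\begin{align*}
\ip{q'_T}{M}=\ip{q_{T^+}}{M^+}.
\end{align*}
It is a score system. Indeed, if $M\in\inte R_T$, then $F^*_{e_{ab}}(M^+)=\{T^+\}$ by (R3) and (R4), and the entry $q_{S^+}(a,b)$ does not depend on $S$. Contractions at different points commute. They do not change the entries that avoid the contracted points, so they preserve calibration on sets of other points.
\par
Call two score systems \emph{equivalent} if their difference does not depend on the tree. Equivalent systems have equivalent contractions.

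\begin{lemma}\label{lem:compatible}
There are normalized score systems $q^X$, one for each $X$ with $|X|\geq4$, such that $q^X$ is the contraction of $q^{X^+}$ for every duplication.
\end{lemma}
\begin{proof}
Replace $x\in X$ by $a,b,c$, and let $q$ be a score system on the new set that is calibrated on $\{a,b,c\}$. Contracting twice gives a system $q'$ on $X$ with
\begin{align*}
\ip{q'_T}{M}=\ip{q_{T^i}}{Z(M,0,0)}.
\end{align*}
By (S2), the right-hand side does not depend on $i$. We say that $q'$ is \emph{inherited at $x$}. Such systems exist by Lemma~\ref{lem:normal}.
\par
Let $(M,u)\in E_{T,S_0}$ and $t=\ell_{T,S_0}(M,u)$. By Lemma~\ref{lem:threshold}, both $T^a$ and $S_0^c$ belong to $G(M,u,t)$. Using the calibration, we obtain
\begin{align*}
0&=\ip{q_{T^a}-q_{S_0^c}}{Z(M,u,t)}\\
&=\ip{q'_T-q'_{S_0}}{M}+\ip{q_{T^a}-q_{S_0^c}}{Z(0,u,0)}+\tfrac12t.
\end{align*}
Substitute~\eqref{eq:p} for $t$. The resulting identity is linear in $(M,u)$ and holds on an open set, so $q'_T-q'_{S_0}=p_T/2$. Hence all systems inherited at $x$ are equivalent.
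\par
For $y\neq x$, replace both $x$ and $y$ by triples, take a normalized system on the resulting set, and contract both triples. The result is inherited at $x$ and also at $y$. Thus all inherited systems on $X$ lie in one equivalence class. By (S1), this class has exactly one member whose entries on cherries all equal $1$. Call it $q^X$. The construction commutes with relabeling, so $q^X$ is symmetric.
\par
Given a three-point set $K\subseteq X$, choose $x\in X\setminus K$. A system inherited at $x$ from a normalized system equals $1$ on the cherries that avoid $x$. It therefore agrees with $q^X$ on all pairs that avoid $x$. Hence $q^X$ is calibrated on $K$.
\par
Finally, let $X^+$ arise by duplicating $x$, and choose $y\neq x$ in $X$. The system $q^{X^+}$ is equivalent to one inherited at $y$, and so is its contraction. The contraction equals $1$ on every cherry that avoids $x$, and $\frac12+\frac12$ on every cherry that contains $x$. It is therefore $q^X$.
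\end{proof}

The following lemma, proved in Appendix~\ref{app:root}, is needed only for $\omega=2$.

\begin{lemma}\label{lem:root}
Suppose that every tree in $F^*(M)$ minimizes $\Gamma_2$, for all $X$ and all $M\in\VV_X$. Then $F^*(M)\subseteq F_2(M)$ for all $M$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cones}]
Write $q_T$ for the vectors given by Lemma~\ref{lem:compatible}. By symmetry in $a$ and $b$, they satisfy
\begin{align}\label{eq:rec}
q_{T^+}(a,y)=q_{T^+}(b,y)=\tfrac12q_T(x,y),\qquad q_{T^+}(a,b)=1,
\end{align}
and the other entries of $q_{T^+}$ are those of $q_T$. The vectors $\mu^\omega_T$ satisfy the same recursion.
\par
For the tree $((1,2),(3,4))$, the four entries across the root are equal. Denote them by $\omega/4$. Applying~\eqref{eq:rec} to the cherry $\{1,2\}$ of $S=(((1,2),3),(4,5))$, we get $q_S(1,4)=\omega/8$ and $q_S(3,4)=\omega/4$. Applying it to the cherry $\{4,5\}$, we see that $(((1,2),3),4)$ has the entries $\omega/4$, $\omega/4$ and $\omega/2$ on $\{1,4\}$, $\{2,4\}$ and $\{3,4\}$. Together with the calibration, this shows that $q_T=\mu^\omega_T$ for all trees on four points. By~\eqref{eq:rec}, the same holds for all larger trees.
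\par
Evaluating the two four-point trees at $\one_{\{1,2,3\}}$ gives $2\geq1+\omega/2$, so $\omega\leq2$. We have shown that the trees in $F^*(M)$ minimize $\Gamma_\omega$ when $|X|\geq4$. On three points, Lemma~\ref{lem:nni}(i) says that their cherry is a most similar pair, so they minimize $\Gamma_\omega$ there too. Thus $F^*(M)\subseteq F_\omega(M)$ for all $M$, where we use Lemma~\ref{lem:root} if $\omega=2$.
\par
Conversely, let $T\in F_\omega(M)$. By Lemma~\ref{lem:tour}, $F_\omega(M+\varepsilon U_T)=\{T\}$ for every $\varepsilon>0$. Hence $M+\varepsilon U_T\in R_T$, and so $M\in R_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
Lemma~\ref{lem:cones} and Proposition~\ref{prop:cones} give $F(M)\subseteq F^*(M)=F_\omega(M)$. Equality holds if the sets $C_T$ are closed. It also holds if $|F_\omega(M)|=1$, which is the case outside finitely many hyperplanes.
\par
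For uniqueness, suppose that the outputs of $F$ minimize $\Gamma_{\omega'}$. Then so do those of $F^*$. For $T=(x,y)$, we have
\begin{align*}
2\bigl(\Gamma_{\omega'}(T^a)-\Gamma_{\omega'}(T^c)\bigr)=M(a,b)-M(b,c)+\frac{\omega'}2\bigl(M(c,y)-M(a,y)\bigr).
\end{align*}
By Lemma~\ref{lem:nni}(i), $\omega'=2\gamma_T(y)$.
\end{proof}

A point is \emph{isolated} if all of its similarities are zero.

\begin{corollary}\label{cor:outlier}
Let $F$ satisfy {\rm(A)}, {\rm(C)}, {\rm(D)} and {\rm(U)}. Suppose that, whenever $T\in F(M)$, the tree $(T,z)$ is returned after an isolated point $z$ is added to $M$. Then $F(M)\subseteq F_1(M)$ for all $M$.
\end{corollary}
\begin{proof}
For every tree $S$ on $X$, the value of $\Gamma_\omega((S,z))$ on the enlarged matrix is the value of $\Gamma_1(S)$ on $M$. Now apply Theorem~\ref{thm:main}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
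\section{Consequences of the Characterization}\label{sec:cons}
We apply the results of Section~\ref{sec:rooted} first to unrooted trees and then to the two classes of objective functions considered in~\cite{AT}.

\subsection{Characterization of Balanced Minimum Evolution}
A \emph{distance method} $\Phi$ assigns to each pseudometric $D$ on each finite set $Y$ with $|Y|\geq3$ a nonempty set $\Phi(D)$ of unrooted binary trees with leaf set $Y$. Balanced minimum evolution is the distance method that returns all minimizers of
\begin{align*}
\Lambda_T(D)=\sum_{\{y,z\}\subseteq Y}2^{1-d_T(y,z)}D(y,z).
\end{align*}
A tree \emph{realizes} $D$ if $D$ is the distance between its leaves for some nonnegative edge lengths. Let $\delta_K$ be the indicator of the pairs with exactly one point in $K$. We use the standard fact~\cite{SS03} that the realizable pseudometrics are the positive combinations of the $\delta_K$ over compatible splits $\{K,Y\setminus K\}$, and that such a combination is realized exactly by the trees that have all of these splits. Duplication is defined as before, so $D^+$ places the two copies at distance zero.

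\begin{theorem}\label{thm:bme}
A distance method $\Phi$ is balanced minimum evolution if and only if it satisfies the following conditions.
\begin{enumerate}[{\rm(i)}]
\item If some tree realizes $D$, then $\Phi(D)$ is the set of trees that realize $D$.
\item For every $T$, the set $\{D\mid T\in\Phi(D)\}$ is a closed convex cone.
\item For every duplication, $T\in\Phi(D)$ if and only if $T^+\in\Phi(D^+)$.
\item For every $Y$, the $D$ with $|\Phi(D)|=1$ are dense among the pseudometrics on $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
{[}The ``only if'' part:] By Lemma~\ref{lem:tour}, $\Lambda_T(D)$ is half the expected length of the random tour. Also, $\Lambda_T(\delta_K)\geq1$, with equality if and only if $\{K,Y\setminus K\}$ is a split of $T$. This gives (i) and (iv), and (ii) is clear. We have $\Lambda_{T^+}(D^+)=\Lambda_T(D)$. By the triangle inequality, deleting the leaf $b$ from any tree on $Y^+$ does not increase the expected length of its tour. Hence the minimum values for $D$ and $D^+$ agree, and (iii) follows.
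\par
\noindent[The ``if'' part:] We argue as in Lemma~\ref{lem:cones}. By (iii), $\Phi$ commutes with relabeling. The metric $d_T$ is interior to the cone of pseudometrics, and by (i) and (ii) it is interior to $\{D\mid T\in\Phi(D)\}$. Separating functionals therefore give polyhedral cones $R'_T\subseteq\VV_Y$ with disjoint interiors, such that a pseudometric $D$ lies in $R'_T$ if and only if $T\in\Phi(D)$. Each $\delta_{\{y\}}$ is realized by all trees, so every $R'_T$ contains $\pm\delta_{\{y\}}$. Adding a large multiple of $\sum_y\delta_{\{y\}}$ turns any member of $\VV_Y$ into a metric. Hence the cones cover $\VV_Y$.
\par
We claim that $D\in R'_{T^+}$ implies $D/ab\in R'_T$. We may assume that $D$ is a metric, in which case so is $D/ab$. If $\sigma$ exchanges $a$ and $b$, then
\begin{align*}
(D/ab)^+=\tfrac12(D+\sigma D)+\tfrac12D(a,b)\bigl(\delta_{\{a,b\}}-\delta_{\{a\}}-\delta_{\{b\}}\bigr)\in R'_{T^+},
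\end{align*}
and the claim follows from (iii).
\par
Write $Y=X\cup\{o\}$ with $o\notin X$. Deleting $o$ and rooting at its neighbor identifies the unrooted trees on $Y$ with the cluster trees on $X$. Consider the Farris transform $f\colon\VV_Y\to\VV_X$,
\begin{align*}
f(D)(x,y)=\tfrac12\bigl(D(o,x)+D(o,y)-D(x,y)\bigr).
\end{align*}
It is surjective, its kernel is spanned by the $\delta_{\{x\}}$ with $x\in X$, and it commutes with contraction. Moreover, $f(\delta_K)=\one_K$ for $K\subseteq X$. It follows that the cones $f(R'_T)$ form a cone system. By Proposition~\ref{prop:cones}, $\Phi(D)=F_\omega(f(D))$ for some $\omega\leq2$.
\par
Duplicating $o$ into $o$ and $z$ adds an isolated point $z$ to $f(D)$ and turns $T$ into $(T,z)$. By (iii) and the proof of Corollary~\ref{cor:outlier}, the trees in $F_\omega(f(D))$ minimize $\Gamma_1$. Every member of $\VV_X$ equals such an $f(D)$ up to a multiple of $\one_X$, so the uniqueness in Theorem~\ref{thm:main} gives $\omega=1$. Finally, $-\Gamma_1(T)$ is the expected sum of $f(D)$ over consecutive leaves in the random left-to-right order of $X$. Closing this order through $o$ gives the random tour of the unrooted tree, and hence
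\begin{align*}
\Gamma_1(T)=\Lambda_T(D)-\sum_{x\in X}D(o,x).
\end{align*}
Thus $\Phi(D)$ is the set of minimizers of $\Lambda_T(D)$.
\end{proof}

Fiorini and Joret~\cite{FJ} proved that minimizing $\Lambda_T(D)$ is NP-hard even when $D$ is a metric. Unless $\mathrm{P}=\mathrm{NP}$, every distance method for which an output can be found in polynomial time must therefore violate one of the conditions of Theorem~\ref{thm:bme}.

\subsection{Sum-Type and Max-Type Objective Functions}
We now justify the remark on repeated points made in the introduction.

\begin{proposition}\label{prop:old}
Let $\Gamma$ be a sum-type objective function, or a max-type objective function with $g>0$. If $\Gamma$ is admissible for every finite set, then the method that returns its minimizers violates {\rm(D)}.
\end{proposition}
\begin{proof}
In the sum-type case, linearity and admissibility give (A), (C) and (U). Moreover,
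\begin{align*}
\Gamma(T^a)-\Gamma(T^c)=\bigl(g(2,1)-g(1,1)\bigr)\bigl(M(a,b)-M(b,c)\bigr),
\end{align*}
where the first factor is positive by admissibility. If (D) held, all $\gamma_T$ would vanish, contrary to Lemma~\ref{lem:five}.
\par
In the max-type case, we use the necessary conditions in~\cite[Theorem~3.1]{AT}. They give $g(i,j)=\kappa(i+j)-\kappa(i)-\kappa(j)$, where $\kappa(k)$ is the cost of any tree for the all-one matrix on $k$ points. They also give $g(i+i',j+j')>g(i,j)+g(i',j')$ when at most one of $i,j,i',j'$ is zero, with $g(i,0)=0$. Hence $g(1,k)$ is increasing in $k$, and
\begin{align*}
k\,g(1,1)\leq g(k,k)=\sum_{i=0}^{k-1}\bigl(g(1,k+i)-g(1,i)\bigr).
\end{align*}
If $g(1,k)$ were bounded, the right-hand side would be $o(k)$. So it is unbounded.
\par
Let $M$ on $\{1,2,3,4\}$ be $0$ on the pairs $\{i,i+1\}$ and $1$ elsewhere, and let $T$ be a minimizer. Suppose that (D) holds, and replace each $i$ by $m_i$ copies. The sum of $g$ over the three top nodes does not depend on the tree. Hence, for every $m$, the tree $T$ maximizes the sum of $g$ over those top nodes whose maximum similarity is $0$. The only candidates are
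\begin{align*}
((1,2),(3,4)),\qquad(((1,3),2),4),\qquad(((2,4),3),1),
\end{align*}
with sums $g(m_1,m_2)+g(m_3,m_4)$, $g(m_2,m_1+m_3)$ and $g(m_3,m_2+m_4)$. The first beats the second for $m=(1,1,1,2)$ and the third for $m=(2,1,1,1)$. The second beats the first for $m=(1,k,1,1)$ as soon as $g(1,k+1)>2g(1,1)$. This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding Remarks}\label{sec:concl}
The characterizations in~\cite{CKMM} and~\cite{AT} fix a notion of intercluster similarity and ask which scaling functions are admissible. We have shown that, under conditions (A), (C), (D) and (U), both the existence of an objective function and its notion of intercluster similarity can be deduced. Only the weight of the root remains free. For unrooted trees, the conditions of Theorem~\ref{thm:bme} leave only balanced minimum evolution. Neither (C) nor (D) can be omitted: single linkage satisfies all of the conditions except (C), and the minimizers of Dasgupta's objective function satisfy all except (D).
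\par
We do not know how much of (A) already follows from the other three conditions. It would also be useful to have a quantitative version of Theorem~\ref{thm:main}, stating that a method which nearly satisfies the conditions nearly minimizes a balanced objective function. Such a statement could apply to polynomial-time algorithms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof Deferred from Section~\ref{sec:cones}}\label{app:five}
\begin{proof}[Proof of Lemma~\ref{lem:five}]
Suppose that all these vectors vanish. Let $T\in F^*(M)$ have at most five leaves. By (R4) and Lemma~\ref{lem:nni}(i), every subtree $((A,B),C)$ of $T$ satisfies
\begin{align}\label{eq:local}
\beta(A,B)\geq\max\{\beta(A,C),\beta(B,C)\}.
\end{align}
We write $(w_1,\dots,w_{n-1})$ for the matrix on $\{1,\dots,n\}$ that equals $w_i$ on $\{i,i+1\}$ and $0$ elsewhere. Let $n\in\{4,5\}$, let all $w_i$ be positive, and let $T$ be a tree whose cone contains this matrix.
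\par
The two children of the root have positive balanced similarity. By~\eqref{eq:local}, the same holds at every internal node. A cluster with $k$ points therefore contains at least $k-1$ of the pairs $\{i,i+1\}$, so it is an interval. For a tree or subtree on $\{1,2,3,4\}$, the possibilities and the inequalities required by~\eqref{eq:local} are
\begin{align*}
T_1&=(((1,2),3),4):&&w_1\geq w_2\geq2w_3,\\
T_2&=((1,(2,3)),4):&&w_2\geq w_1\geq w_3,\\
T_3&=((1,2),(3,4)):&&2w_1\geq w_2\ \text{ and }\ 2w_3\geq w_2,\\
T_4&=(1,((2,3),4)):&&w_2\geq w_3\geq w_1,\\
T_5&=(1,(2,(3,4))):&&w_3\geq w_2\geq2w_1.
\end{align*}
\par
Now let $n=5$ and $2w_4<\min\{w_1,w_2,w_3\}$. If $5$ is not a child of the root, then $T$ has a subtree $(A,(B,5))$, and $\beta(B,5)\geq\beta(A,B)$. There are three cases.
\par
\noindent[Case: $B$ has leaves $2,3,4$] We get $w_4/2\geq w_1/4$, which is impossible.
\par
\noindent[Case: $B$ has leaves $3,4$] We get $w_4/2\geq w_2/4$, which is impossible.
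\par
\noindent[Case: $B$ is the leaf $4$] We get $w_4\geq2^{-k}w_3$, where $k\leq2$ is the depth of $3$ in $A$. Hence $k=2$ and $A=(1,(2,3))$.
\par
Thus $T$ is one of the trees $(T_i,5)$, or it is
\begin{align*}
S'=((1,(2,3)),(4,5)),
\end{align*}
which requires $w_2\geq w_1$ and $4w_4\geq w_3$. By~\eqref{eq:local}, the tree $(T_2,5)$ also requires $w_3\geq4w_4$.
\par
Put $S=(T_3,5)$. For small $\varepsilon>0$, the inequalities above leave only $S$ at $(8+\varepsilon,8,4+\varepsilon,2)$ and at $(4+\varepsilon,8,8+\varepsilon,1)$. They leave only $S'$ at $(8-\varepsilon,8,4-\varepsilon,1)$. Since the cones are closed,
\begin{align*}
(8,8,4,2)\in R_S,\qquad(4,8,8,1)\in R_S,\qquad(8,8,4,1)\in R_{S'}.
\end{align*}
Let $h$ separate $S$ from $S'$. The first and third points give $h(e_{45})\geq0$. The midpoint of the first two is $(6,8,6,\frac32)$, so $h$ is nonnegative at $(6,8,6,\lambda)$ for all $\lambda\geq\frac32$.
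\par
For large $\lambda$, however, every tree whose cone contains $(6,8,6,\lambda)$ has the cherry $\{4,5\}$. Contracting it gives $(6,8,3)$, where only $T_2$ is possible. Hence $(6,8,6,\lambda)\in\inte R_{S'}$, and $h$ is negative there. This is a contradiction.
\end{proof}

\section{Proof Deferred from Section~\ref{sec:coeff}}\label{app:root}
\begin{proof}[Proof of Lemma~\ref{lem:root}]
Consider a path with edges $f_0,\dots,f_k$ in an unrooted binary tree on $X$. Let $T_i$ be the tree rooted on $f_i$, and write $\rho_i=\rho_{T_i}$. We prove by induction on $k\geq1$, for all trees at once, that $\rho_0\leq\rho_k$ on $R_{T_0}$.
\par
If $k=1$, we can write $T_0=((A,B),C)$ and $T_1=(A,(B,C))$. Then
\begin{align*}
2(\rho_1-\rho_0)=\beta(A,B)-\beta(B,C),
\end{align*}
which is nonnegative on $R_{T_0}$ by (R4) and Lemma~\ref{lem:nni}(i).
\par
Let $k\geq2$. The edges $f_i$ cut off nested sets $P_0\subset\dots\subset P_k$. We call $P_0$, the sets $P_i\setminus P_{i-1}$ and $X\setminus P_k$ the \emph{blocks}. Each block carries the same rooted subtree in all $T_i$. Let $N$ be the sum of $\one_K$ over the clusters of these subtrees. We have $\rho_i(N)=0$ and
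\begin{align*}
\rho_i(\one_{P_j})=\begin{cases}1-2^{i-j}&\text{if }i<j,\\0&\text{if }i\geq j,\end{cases}
\qquad
\rho_i(\one_{P_j}+\one_{X\setminus P_j})=1-2^{-|i-j|}.
\end{align*}
Evaluating at $\one_{P_1},\dots,\one_{P_k},\one_X$ shows that $\rho_0,\dots,\rho_k$ are linearly independent. Put
\begin{align*}
M^*=\lambda N+\sum_{j=0}^k\lambda_j(\one_{P_j}+\one_{X\setminus P_j}),
\end{align*}
where $\lambda$ is large, $\lambda_0=\lambda_k=2$, and $\lambda_j=1$ otherwise. Since $\sum_j\lambda_j2^{-|i-j|}=3$ for every $i$, the numbers $\rho_i(M^*)$ are all equal.
\par
Let $T\in F^*(M^*)$. The matrix $M^*$ is a positive combination of indicators of sides of edges of our unrooted tree, and every edge is represented. As $T$ minimizes $\Gamma_2$, Lemma~\ref{lem:tour} shows that $T$ is a rerooting of $T_0$. As $\lambda$ is large, every block is a cluster of $T$. Hence the root lies on some $f_i$, or on the edge that joins a block $P_i\setminus P_{i-1}$ to the path. In the latter case, $T=((A,C),B)$, where $A$, $B$ and $C$ have leaf sets $P_{i-1}$, $P_i\setminus P_{i-1}$ and $X\setminus P_i$. For leaves $x$ of $A$, $y$ of $B$ and $z$ of $C$, we have $M^*(y,z)>M^*(x,z)$. Thus $\beta(B,C)>\beta(A,C)$, contrary to the case $k=1$. Since the cones are closed, we conclude that $F^*(M)\subseteq\{T_0,\dots,T_k\}$ for all $M$ near $M^*$.
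\par
Put $m=\min_{0<j<k}\rho_j$. By the induction hypothesis, a matrix near $M^*$ lies only in $R_{T_0}$ if $\rho_0<m<\rho_k$, and only in $R_{T_k}$ if $\rho_k<m<\rho_0$. Let $h$ separate $T_0$ from $T_k$. Using the independence of the $\rho_i$ and passing to limits, we obtain $h(M^*)=0$ and, on all of $\VV_X$,
\begin{align}\label{eq:signs}
h\geq0\ \text{ if }\ \rho_0\leq m\leq\rho_k,\qquad h\leq0\ \text{ if }\ \rho_k\leq m\leq\rho_0.
\end{align}
In particular, $h$ vanishes whenever all $\rho_i$ are equal. Hence $h=\sum_i\alpha_i\rho_i$ with $\sum_i\alpha_i=0$, and~\eqref{eq:signs} gives $\alpha_0\leq0\leq\alpha_k$.
\par
\noindent[Case: $k\geq3$] Let $0<j<k$, and choose a matrix with $\rho_j=1$ and all other $\rho_i=0$. Then $m=0$, so~\eqref{eq:signs} gives $\alpha_j=0$. Thus $h$ is a positive multiple of $\rho_k-\rho_0$, as required.
\par
\noindent[Case: $k=2$] Contracting the four blocks does not change the values $\rho_i$, so by (R4) we may assume that $|X|=4$. Some permutation $\sigma$ then exchanges $T_0$ and $T_2$ and fixes $T_1$. The functional
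\begin{align*}
h-h\circ\sigma=(\alpha_2-\alpha_0)(\rho_2-\rho_0)
\end{align*}
is positive on $\inte R_{T_0}$. Since $\alpha_2-\alpha_0\geq0$, it follows that $\rho_0\leq\rho_2$ on $R_{T_0}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} M.~Ackerman and S.~Ben-David, A characterization of linkage-based hierarchical clustering, \emph{J. Mach. Learn. Res.} \textbf{17} (2016).
\bibitem{AT} K.~Ando and R.~Tsukuba, Characterizing admissible objective functions for hierarchical clustering, arXiv:2604.23628 (2026).
\bibitem{BBS} F.~Brandl, F.~Brandt and H.~G.~Seedig, Consistent probabilistic social choice, \emph{Econometrica} \textbf{84} (2016), 1839--1880.
\bibitem{Bryant} D.~Bryant, On the uniqueness of the selection criterion in neighbor-joining, \emph{J. Classification} \textbf{22} (2005), 3--15.
\bibitem{CM} G.~Carlsson and F.~M\'emoli, Characterization, stability and convergence of hierarchical clustering methods, \emph{J. Mach. Learn. Res.} \textbf{11} (2010), 1425--1470.
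\bibitem{CKMM} V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn and C.~Mathieu, Hierarchical clustering: objective functions and algorithms, \emph{J. ACM} \textbf{66} (2019), Article~26. Numbering as in arXiv:1704.02147.
\bibitem{Dasgupta16} S.~Dasgupta, A cost function for similarity-based hierarchical clustering, \emph{Proc. STOC 2016}, 118--127.
\bibitem{DG} R.~Desper and O.~Gascuel, Theoretical foundation of the balanced minimum evolution method of phylogenetic inference and its relationship to weighted least-squares tree fitting, \emph{Mol. Biol. Evol.} \textbf{21} (2004), 587--598.
\bibitem{EHPY} K.~Eickmeyer, P.~Huggins, L.~Pachter and R.~Yoshida, On the optimality of the neighbor-joining algorithm, \emph{Algorithms Mol. Biol.} \textbf{3} (2008), Article~5.
\bibitem{FJ} S.~Fiorini and G.~Joret, Approximating the balanced minimum evolution problem, \emph{Oper. Res. Lett.} \textbf{40} (2012), 31--35.
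\bibitem{FVN} L.~Fisher and J.~W.~Van Ness, Admissible clustering procedures, \emph{Biometrika} \textbf{58} (1971), 91--104.
\bibitem{GS} O.~Gascuel and M.~Steel, Neighbor-joining revealed, \emph{Mol. Biol. Evol.} \textbf{23} (2006), 1997--2000.
\bibitem{KDGT} D.~Kuroda, M.~Dreveton, M.~Grossglauser and P.~Thiran, Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance, arXiv:2609.11173 (2026).
\bibitem{Pauplin} Y.~Pauplin, Direct calculation of a tree length using a distance matrix, \emph{J. Mol. Evol.} \textbf{51} (2000), 41--47.
\bibitem{Roch} S.~Roch, Expanding the class of global objective functions for dissimilarity-based hierarchical clustering, arXiv:2207.14375 (2022).
\bibitem{SS03} C.~Semple and M.~Steel, \emph{Phylogenetics}, Oxford University Press, 2003.
\bibitem{SS04} C.~Semple and M.~Steel, Cyclic permutations and evolutionary trees, \emph{Adv. Appl. Math.} \textbf{32} (2004), 669--680.
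\bibitem{Young} H.~P.~Young, Social choice scoring functions, \emph{SIAM J. Appl. Math.} \textbf{28} (1975), 824--838.
\bibitem{YL} H.~P.~Young and A.~Levenglick, A consistent extension of Condorcet's election principle, \emph{SIAM J. Appl. Math.} \textbf{35} (1978), 285--300.
\end{thebibliography}
\end{document}
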